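\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sparse Signal Recovery with Tree Pruning for Every Restricted Isometry Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tree search improves on greedy sparse recovery by following many candidate supports. Its known guarantees, however, do not pass the bound $\delta_{2K}<1/\sqrt2$ of $\ell_1$-minimization, although $K$-sparse signals of length $N$ are identifiable whenever $\delta_{2K}<1$. For this whole range, the fastest method we know of searches about $N^{K/2}$ candidates. In this paper we show that, for every $\delta<1$, a pruned search recovers all $K$-sparse signals under $\delta_{2K}\le\delta$ with $C^K(N/K)^{\theta K}$ operations, up to a polynomial factor, where $\theta<1/2$ and $C$ depend only on $\delta$. The main ingredient is a test on partial paths that keeps a correct path and removes almost all paths. We also obtain an explicit trade-off between $\delta$ and $\theta$, and the sharp condition of every order $K+L$ for a correlation-based tree whose size does not depend on $N$. With noise, the search is stable and identifies the support at the information-theoretic limit.
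\end{abstract}

\section{Introduction}

Compressive sensing asks for a $K$-sparse vector $x\in\mathbb R^N$ given the measurements
\begin{equation}
y=\Phi x+v,
\end{equation}
where $\Phi\in\mathbb R^{M\times N}$ and $v$ is noise. Guarantees are commonly expressed through the restricted isometry property (RIP) \cite{CT}. The constant $\delta_s$ is the least $\delta$ such that $(1-\delta)\|z\|^2\le\|\Phi z\|^2\le(1+\delta)\|z\|^2$ for all $s$-sparse $z$, where $\|\cdot\|$ is the Euclidean norm. Without noise, exhaustive search succeeds if $\delta_{2K}<1$. The sharp condition for $\ell_1$-minimization is $\delta_{K+L}<\sqrt{L/(K+L)}$ when $L\ge K/3$ \cite{CZ}, and $\delta_{K+L}<(K+L)/(3K-L)$ for smaller $L$ \cite{ZL}.

Tree search lies between greedy selection and exhaustive search. Lee, Kwon, Choi and Shim \cite{TMP} proposed matching pursuit with a tree pruning (TMP), which pre-selects $LK$ columns and searches their subsets. Their main theorem asserts exact recovery under
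\begin{equation}\label{eq:tmp}
\delta_{\max\{M,K+L\}}<\min\Big\{\frac13,\ \frac{\sqrt L}{\sqrt L+\sqrt K}\Big\}.
\end{equation}
For multipath matching pursuit (MMP) \cite{MMP}, which follows up to $L^K$ paths, the sharp condition is $\delta_{K+L}<\sqrt{L/(K+L)}$ \cite{LWY}. Guarantees of this kind for MMP concern the unpruned tree \cite{KE}. Thus, despite exponential cost, neither search is guaranteed beyond the $\ell_1$ bound.

Methods for general matrices are much slower. Har-Peled, Indyk and Mahabadi \cite{HIM} obtain query time about $N^{K-1}$ after preprocessing. Price, Silwal and Zhou \cite{PSZ} discretize the two halves of the signal and join them by nearest neighbor search, which lowers the exponent of $N$ to about $K/2$. For arbitrary matrices, an exponent below $K/2$ for sparse regression would contradict the $K$-SUM conjecture \cite{HIM}.

Our goal is a search that covers the entire range $\delta_{2K}<1$ with an exponent below $K/2$. We keep the two stages of TMP, pre-selection and pruning, but change both rules. The new pruning rule rests on the following observation. A random quarter of the true terms adds up to a vector that is closer to $y/4$ than a sum of unrelated columns should be. We prove that, for every RIP matrix, very few sets of columns behave in this way.

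Our main result (Theorem~\ref{thm:main}) is recovery under $\delta_{2K}\le\delta$ at cost $C^K(N/K)^{\theta K}\mathrm{poly}(M,N)$. For every $\delta<1$, one can take
\begin{equation}\label{eq:theta}
\theta=\frac12-2^{-34}\,\frac{1-\delta}{\ln(2/(1-\delta))}.
\end{equation}
One can also take any $\theta\in[0,1/2]$ such that
\begin{equation}\label{eq:Delta}
\delta<\Delta(\theta):=\frac{\sqrt2+\sqrt{1+\theta}}{3\sqrt2-\sqrt{1+\theta}}.
\end{equation}
For $\theta=0$ we treat every order $K+L$ and relax both \eqref{eq:tmp} and the MMP condition (Theorem~\ref{thm:tree}). We also find the optimal signal-to-noise condition for support identification (Theorem~\ref{thm:noise}).

Several tools come from earlier work. Averaging the RIP over sparse vectors follows Cai and Zhang \cite{CZ}. Partial enumeration of a support has been used to trade time for signal strength in sparse PCA \cite{DKWB}. The joining of two discretized halves is from \cite{PSZ}, and the hash functions are from \cite{DIIM}. Our count of surviving paths was suggested by clique counts in graphs without large bicliques \cite{AS}, and uses a partition in the spirit of the measure decompositions in \cite{Eldan,Austin}.

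Section~\ref{sec:alg} describes the search and Section~\ref{sec:ana} analyzes it. Section~\ref{sec:dis} discusses sharpness, and Section~\ref{sec:con} concludes.

\section{Tree Search with Pre-selection and Pruning}\label{sec:alg}

Throughout, $N\ge2K$, $R=N/K$, and $T$ is the support of $x$. The columns of $\Phi$ are $\phi_j$. We write $P_S^\perp$ for the projection orthogonal to the columns indexed by $S$, and $r_S=P_S^\perp y$. The vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere. Costs count operations on real numbers, including rounding and random sampling.

\subsection{Pre-selection by Correlation}

The \emph{correlation tree} with sparsity $K$ and integer parameter $B\ge1$ has root $\emptyset$. At a node $S$, rank the indices outside $S$ by decreasing $|\ip{\phi_i}{r_S}|$. For each $1\le j\le K-|S|$, pre-select the first $Bj$ indices (all of them if there are fewer). Every $j$-subset $J$ of these gives a child $S\cup J$. The output is the least squares fit on a node with smallest residual.

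A step of size $j$ has at most $\binom{Bj}{j}\le(eB)^j$ choices, and an integer $i\ge1$ has $2^{i-1}$ compositions. The number of nodes is therefore at most
\begin{equation}\label{eq:size}
1+\sum_{i=1}^K2^{i-1}(eB)^i\le(2eB)^K .
\end{equation}

\subsection{Search in Rounds}

To reach every $\delta_{2K}\le\delta<1$, we repeat a coarse search on the residual. We assume $K\ge24$, since otherwise exhaustive search has polynomial cost. Let $\kappa=(1+\delta)/(1-\delta)$, and let $\Psi$ have the unit columns $\psi_j=\phi_j/\|\phi_j\|$. Put $\epsilon_0=1/(8\kappa)$. A precision $\epsilon\le\epsilon_0/4$, depending only on $\delta$ and $\theta$, is fixed below. The letter $C$ denotes constants depending only on $\delta$ and $\theta$. The notation $O^*$ hides a factor $C^K$ and a polynomial in $M,N$ of absolute degree.

For $n\le K$, let $\mathcal G_n$ be the set of $n$-sparse vectors of norm at most $2\sqrt\kappa$ whose entries are multiples of $\epsilon/\sqrt{2\kappa K}$. On a fixed support these correspond to integer vectors of $\ell_1$-norm at most $3\kappa K/\epsilon$, of which there are at most $C^K$. Since $N^n/n!\le e^KR^n$,
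\begin{equation}\label{eq:grid}
|\mathcal G_n|\le C^KR^n .
\end{equation}
Call $p\in\mathbb R^M$ \emph{admissible} if $\|p-\Psi u\|\le2\epsilon$ for some $u\in\mathcal G_K$. A \emph{solver} takes $p$ and either returns a $K$-sparse vector or gives up. It \emph{succeeds} if it returns $z$ with $\|p-\Psi z\|\le\epsilon_0$.

Starting from $S=\emptyset$, we perform $\lceil K(3+\log_2(\kappa K))\rceil$ rounds, stopping early if $r_S=0$. A round has three steps.
\begin{enumerate}
\item For every $a\in\mathcal G_K$ supported in $S$, run the solver on $r_S/\|r_S\|-\Psi a$.
\item For every returned $z$, pre-select $\Theta=S\cup\operatorname{supp}z$ and examine all subsets of $\Theta$ of size at most $K$.
\item Among $S$ and the examined sets, keep one with smallest residual as the new $S$.
\end{enumerate}
The output $\hat x$ is the least squares fit on the last $S$.

\subsection{Two Solvers and the Pruning Rule}

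\emph{Solver I} is used under \eqref{eq:Delta}. Put
\[
g=1-\delta/\Delta(\theta),\qquad B=\lceil1280/g^3\rceil,\qquad \epsilon=\epsilon_0\sqrt g/16,\qquad d=\lceil\theta K\rceil .
\]
For each $b\in\mathcal G_d$, run the correlation tree with sparsity $K-d$ on $p-\Psi b$. Express its fit in the columns of $\Psi$ and add $b$. Return the sum with smallest residual.

\emph{Solver II} is used for arbitrary $\delta<1$. Put
\begin{gather*}
\Lambda=\ln(2^{10}\kappa^4),\qquad \eta=\frac1{224\Lambda},\qquad \gamma=\frac{\eta}{2^{19}\kappa},\qquad \epsilon_1=\frac{\epsilon_0}{2\sqrt\kappa},\qquad \epsilon=\frac{\gamma\epsilon_1}4,\\
H=\lceil K/8\rceil,\qquad n=\lceil K/4\rceil+1,\qquad K_1=\lceil(1+\gamma)K/2\rceil .
\end{gather*}
Note that $H+n\le3K/8+3\le K_1$.
\begin{enumerate}
\item If some $a\in\mathcal G_H$ satisfies $\|p-\Psi a\|\le\epsilon_0$, return it.
\item Enumerate the partial paths $(a,z)\in\mathcal G_H\times\mathcal G_n$ with $z\neq0$. Prune a path unless
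\begin{equation}\label{eq:test}
\|z\|_\infty^2\le\frac{\|z\|^2}{\eta K}\qquad\text{and}\qquad\|\Psi z-c\|^2\le\frac78\|z\|^2,
\end{equation}
where $c=\frac nK(p-\Psi a)$.
\item Let $\mathcal L_1$ consist of all $a+z+b$ such that $(a,z)$ survives and $b\in\mathcal G_{K_1-\|a\|_0-\|z\|_0}$. Let $\mathcal L_2=\mathcal G_{K-K_1}$.
\item Use hashing (Lemma~\ref{lem:hash}, with $\vartheta=\gamma/4$) to look for $z_1\in\mathcal L_1$ and $z_2\in\mathcal L_2$ such that $\Psi z_1$ is within $\epsilon_0$ of $p-\Psi z_2$. If they are found, return $z_1+z_2$.
\end{enumerate}
TMP evaluates a path by completing it to $K$ indices. The test \eqref{eq:test} uses only the indices already chosen.

\section{Performance Analysis}\label{sec:ana}

We use two standard consequences of the RIP. Let $\delta_s\le\delta<1$, $\alpha=1-\delta$ and $\beta=1+\delta$. For $s$-sparse $z$,
\begin{equation}\label{eq:proj}
\begin{aligned}
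\|P_S^\perp\Phi z\|^2&\le\beta\|z\|^2,\\
\|P_S^\perp\Phi z\|^2&\ge\alpha\|z\|^2\quad\text{if } z_S=0\text{ and }|S|+\|z\|_0\le s.
\end{aligned}
\end{equation}
The second bound holds because $P_S^\perp\Phi z=\Phi(z-z')$ for some $z'$ supported in $S$. Also, $\alpha\le\|\phi_j\|^2\le\beta$, so $\delta_{2K}\le\delta$ implies
\begin{equation}\label{eq:psi}
\kappa^{-1}\|z\|^2\le\|\Psi z\|^2\le\kappa\|z\|^2\qquad\text{for }\|z\|_0\le2K.
\end{equation}

\subsection{Recovery from Noiseless Measurements}

We begin with the correlation tree. It succeeds if every node $S\subsetneq T$ has a child inside $T$ and no other sparse vector explains $y$. The next two lemmas address these requirements. We allow noise in the lemmas because rounding creates noise even when $v=0$. For an integer $L\ge1$, define
\[
\delta^\star(K,L)=\frac{\sqrt{K+L}+\sqrt L}{3\sqrt{K+L}-\sqrt L}.
\]

\begin{lemma}\label{lem:child}
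Let $0<g\le1$, $\delta_{K+L}\le(1-g)\delta^\star(K,L)$ and $B\ge1280/g^3$. If a node $S\subsetneq T$ satisfies
\[
\|v\|^2\le\frac{gK}{4(K+L)}\|x_{T\setminus S}\|^2,
\]
then it has a child contained in $T$.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:child}. \end{IEEEproof}

\begin{lemma}\label{lem:null}
If some $m$ columns of $\Phi$ are linearly dependent and $2\le s\le m$, then $\delta_s\ge s/(2m-s)$.
\end{lemma}
\begin{IEEEproof}
Let $h$ be a unit null vector supported on these columns, and put $D=\sum h_i^2\|\phi_i\|^2$. Summing over pairs of the $m$ indices,
\[
mD=\sum_{i<j}\|h_i\phi_i-h_j\phi_j\|^2\le(1+\delta_s)(m-1).
\]
For a uniform $s$-subset $I$ of these indices,
\[
(1-\delta_s)\frac sm\le\E\|\Phi h_I\|^2=\frac{s(m-s)}{m(m-1)}D .
\]
Hence $(1-\delta_s)m\le(1+\delta_s)(m-s)$, which is the claim.
\end{IEEEproof}

\begin{theorem}[Tree size independent of $N$]\label{thm:tree}
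Suppose $\delta_{K+L}\le(1-g)\delta^\star(K,L)$ for some $0<g\le1$. If $L<K$, suppose also that $\delta_{K+L}<(K+L)/(3K-L)$. Then the correlation tree with $B=\lceil1280/g^3\rceil$ has at most $(2eB)^K$ nodes and recovers every $K$-sparse $x$ from $y=\Phi x$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:child}, $T$ is a node, so the output has zero residual. Any $2K$ columns are independent, by Lemma~\ref{lem:null} if $L<K$ and by $\delta_{2K}<1$ otherwise. The output is therefore $x$. The size bound is \eqref{eq:size}.
\end{IEEEproof}

To compare with earlier conditions, put $\rho=\sqrt{L/(K+L)}$ and $t=(K+L)/K$. The two bounds in the theorem are $(1+\rho)/(3-\rho)$ and $t/(4-t)$. The first exceeds $\rho$. So does the second unless $t=4/3$, because $t^3-(t-1)(4-t)^2=(3t-4)^2$. The theorem thus relaxes the MMP condition \cite{LWY} for all $L\ne K/3$, and the $\ell_1$ condition \cite{CZ} for all $L>K/3$.

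Condition \eqref{eq:tmp} gives $\delta_{K+L}<\min\{\rho,1/3\}\le\frac23\delta^\star(K,L)$, so it is covered with $g=1/3$. Removing the order $M$ from \eqref{eq:tmp} is essential. If $N>M\ge2$, Lemma~\ref{lem:null} with $m=M+1$ gives $\delta_M\ge M/(M+2)\ge1/2$, so no such matrix satisfies \eqref{eq:tmp}.

We now turn to the search in rounds, and assume $\delta_{2K}\le\delta<1$ for the rest of this section.

\begin{lemma}\label{lem:round}
If the solver succeeds on every admissible input it receives, then the last set $S$ satisfies $\|r_S\|\le\|v\|/\epsilon$.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:round}. \end{IEEEproof}

For Solver II we need three facts: a correct path survives, few paths survive, and the two lists can be joined quickly.

\begin{lemma}\label{lem:survive}
Suppose $u\in\mathcal G_K$, $\|p-\Psi u\|\le2\epsilon$, and Solver II does not stop in Step 1. Then some pair $(a,z)$ of restrictions of $u$ to disjoint sets survives Step 2.
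\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:survive}. \end{IEEEproof}

\begin{lemma}\label{lem:count}
For every $c\in\mathbb R^M$ and $1\le m\le K$, at most $C^KR^{m+1-\gamma K}$ vectors $z\in\mathcal G_K$ with $\|z\|_0=m$ satisfy \eqref{eq:test}.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:count}. \end{IEEEproof}

\begin{lemma}[Hashing, after \cite{DIIM}]\label{lem:hash}
Take two lists of at most $Q\ge2$ points of $\mathbb R^M$, and let $0<\vartheta\le1/2$. Suppose some pair with one point from each list is within distance $\vartheta\epsilon_0$. Then such a pair within distance $\epsilon_0$ can be found with probability at least $1/2$ in $O(MQ^{1+2\vartheta}\log^2Q)$ operations.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:hash}. \end{IEEEproof}

\begin{theorem}[Recovery for every isometry constant]\label{thm:main}
Let $\delta_{2K}\le\delta<1$. The search in rounds recovers any $K$-sparse $x$ from $y=\Phi x$ in
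\[
C^K(N/K)^{\theta K}\,\mathrm{poly}(M,N)
\]
operations in each of the following cases:
\begin{enumerate}
\item[(i)] with Solver I, deterministically, if $0\le\theta\le1/2$ and $\delta<\Delta(\theta)$;
\item[(ii)] with Solver II, with probability at least $0.99$, for arbitrary $\delta<1$ and $\theta<1/2$ given by \eqref{eq:theta}.
\end{enumerate}
The probability refers only to the random choices of the algorithm.
\end{theorem}
\begin{IEEEproof}
There are at most $C^K$ solver calls, and each is followed by at most $4^K$ least squares fits. If all admissible calls succeed, Lemma~\ref{lem:round} gives $r_S=0$, and $\delta_{2K}<1$ gives $\hat x=x$. It remains to analyze one call. Let $\|p-\Psi u\|\le2\epsilon$ with $u\in\mathcal G_K$.

(i) By \eqref{eq:size} and \eqref{eq:grid}, the cost on any input is $O^*(R^{\theta K})$. Put $k=K-d\ge K/3$. For some restriction $b\in\mathcal G_d$ of $u$, we have $p-\Psi b=\Phi x'+v'$ with $x'$ being $k$-sparse and $\|v'\|\le2\epsilon$. Since $\delta^\star(k,2K-k)=\Delta(d/K)\ge\Delta(\theta)$, Lemma~\ref{lem:child} applies with $(k,2K-k)$ in place of $(K,L)$. Follow correct children for as long as the lemma supplies them. We reach a node $S$ with
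\[
\|x'_{S^c}\|^2\le\frac{8K}{gk}\|v'\|^2\le\frac{24}{g}\|v'\|^2 .
\]
Its residual is at most $(\sqrt{48/g}+1)\|v'\|\le16\epsilon/\sqrt g=\epsilon_0$.

(ii) Steps 1 and 2 cost $O^*(R^{3K/8})$. By \eqref{eq:grid} and Lemma~\ref{lem:count}, on any input the paths with $\|a\|_0=h$ and $\|z\|_0=m$ contribute at most
\[
C^K\,R^h\,R^{m+1-\gamma K}\,R^{K_1-h-m}=C^KR^{K_1+1-\gamma K}
\]
entries to $\mathcal L_1$, counted with repetition. Both lists therefore have size $O^*(R^{(1-\gamma)K/2})$. Since $(1-\gamma)(1+\gamma/2)/2\le1/2-\gamma/4$, Steps 3 and 4 cost $O^*(R^{(1/2-\gamma/4)K})$. From $\kappa\le2/(1-\delta)$ and $\Lambda\le14\ln(2/(1-\delta))$ we get $1/2-\gamma/4\le\theta$.

If Step 1 does not succeed, take $(a,z)$ from Lemma~\ref{lem:survive}. Distributing the other entries of $u$ between $b$ and $z_2$ gives $u=z_1+z_2$ with $z_i\in\mathcal L_i$. The points $\Psi z_1$ and $p-\Psi z_2$ are within $2\epsilon\le\gamma\epsilon_0/4$. Step 4 therefore succeeds with probability at least $1/2$. Repeating it independently $O(K)$ times in each call makes all admissible calls succeed with probability at least $0.99$.
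\end{IEEEproof}

\subsection{Reconstruction from Noisy Measurements}

The same search is stable, without knowledge of $\|v\|$. It then misses only boundedly many large entries, and a final search finds them.

\begin{theorem}\label{thm:noise}
In both cases of Theorem~\ref{thm:main}, with the same cost and probability, the output for $y=\Phi x+v$ satisfies
\[
\|x-\hat x\|\le C_1\|v\|,\qquad C_1=(1+1/\epsilon)/\sqrt{1-\delta}.
\]
Suppose further that $|T|=K$ and that a number $x_0$ is given with
\begin{equation}\label{eq:snr}
\min_{j\in T}|x_j|\ge x_0>\sqrt{\frac2{1-\delta}}\,\|v\| .
\end{equation}
Then $T$ is identified with $6^KN^{C}\mathrm{poly}(M,N)$ further operations. No decoder has this guarantee with a smaller constant in \eqref{eq:snr}. If no $x_0$ is given, $\min_{j\in T}|x_j|>2\|v\|/\sqrt{1-\delta}$ suffices.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:round} gives $\|\Phi(x-\hat x)\|\le(1+1/\epsilon)\|v\|$, and the first claim follows from the RIP. Under either magnitude condition, $|T\setminus S|\le C_1^2$.

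Enumerate the $K$-sets with at most $C_1^2$ indices outside $S$. Minimize $\|y-\Phi z\|$ over vectors supported on one of them with all $K$ magnitudes at least $x_0$. This takes $3^K$ least squares fits per set: fix each entry at $x_0$ or $-x_0$ or leave it free, and discard infeasible fits. Since $x$ is feasible, the minimizer satisfies
\[
\|x-z\|\le2\|v\|/\sqrt{1-\delta}<\sqrt2\,x_0 .
\]
Different supports would force $\|x-z\|\ge\sqrt2x_0$. If no $x_0$ is given, drop the magnitude constraint. The first inequality still holds, and missing an index of $T$ would force $\|x-z\|\ge\min_{j\in T}|x_j|$.

For optimality, take unit columns that are orthogonal except that $\ip{\phi_1}{\phi_2}=\delta$. Take two signals with all nonzero entries equal to $x_0$, whose supports differ by exchanging $1$ and $2$. The midpoint of their images is at distance $x_0\sqrt{(1-\delta)/2}$ from each.
\end{IEEEproof}

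The corresponding constant in \cite{TMP} is at least $2(1-\delta_K)/(1-3\delta_{2K})$, which diverges as $\delta_{2K}\to1/3$. Both constants above are finite for all $\delta<1$.

\section{Sharpness and Discussions}\label{sec:dis}

Table~\ref{tab:cmp} compares the guarantees of order $2K$. The next theorem shows that $\delta^\star$ and $\Delta$ are the exact limits of ranking by residual correlation.

\begin{table}[h]
\centering
\caption{Recovery conditions and costs, up to polynomial factors}\label{tab:cmp}
\begin{tabular}{lll}
\hline
Method & Condition & Cost\\
\hline
TMP, $L=K$ \cite{TMP} & $\delta_{\max\{M,2K\}}<1/3$ & up to $\binom{K^2}{K}$ paths\\
MMP, $L=K$ \cite{LWY} & $\delta_{2K}<0.7071\ldots$ & up to $K^K$ paths\\
$\ell_1$-minimization \cite{CZ} & $\delta_{2K}<0.7071\ldots$ & polynomial\\
Theorem~\ref{thm:main}(i), $\theta=0$ & $\delta_{2K}\le\delta<0.7445\ldots$ & $C^K$\\
Theorem~\ref{thm:main}(i), $\theta=1/4$ & $\delta_{2K}\le\delta<0.8104\ldots$ & $C^K(N/K)^{K/4}$\\
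Theorem~\ref{thm:main}(ii) & $\delta_{2K}\le\delta<1$ & $C^K(N/K)^{\theta K}$, $\theta<1/2$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:sharp}
Let $1\le k\le K<s$ and $\varphi=(1+\sqrt5)/2$. Assume either $s\ge2k$, or $k=K$ and $s\ge\varphi K$. For every $\delta>\delta^\star(k,s-k)$ and $W\ge s$, there are a matrix with $\delta_s\le\delta$ and $N\le K+2^KW$, and a $K$-sparse noiseless signal, with the following property. At every $S\subset T$ with $|S|\le K-k$, at least $W$ incorrect columns have larger correlation with $r_S$ than every correct column.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:sharp}. \end{IEEEproof}

If $K+L\ge\varphi K$, the binding bound in Theorem~\ref{thm:tree} is $\delta^\star(K,L)$. The case $k=K$ shows that above this bound no branching width independent of $N$ suffices.

If $K+L\le\varphi K$, equivalently $\rho^2+\rho\le1$, the binding bound is $\delta=(K+L)/(3K-L)$, and no decoder can improve it. Indeed, $2K$ columns with Gram matrix $(1+\delta)(I-\one\one^{\mathsf T}/(2K))$ have $\delta_{K+L}=\delta$ and sum to zero. The tree thus attains the identifiability limit for $L\le0.618K$, whereas $\ell_1$-minimization attains it only for $L\le K/3$.

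Finally, take $s=2K$ and $k=K-\lfloor\theta K\rfloor$. If $\delta>\Delta(\theta)$, every correct index can have rank above $(N-K)/2^K$ in each of the first $\lfloor\theta K\rfloor+1$ layers. This is a limit of correlation ranking and not a lower bound for all algorithms. Solver II passes it for $\delta\ge\Delta(1/2)=0.8744\ldots$.

\section{Conclusions}\label{sec:con}

We have shown that a search with pre-selection and pruning recovers sparse signals throughout the range $\delta_{2K}<1$, with an exponent of $N$ strictly below $K/2$ and with the optimal noise condition for support identification. These are worst-case bounds for a modified search, not for TMP itself. The cost is exponential in $K$ and the constants have not been optimized, so the saving in \eqref{eq:theta} matters only for very large $N/K$. The best exponent over all algorithms, as a function of $\delta$, remains open.

\appendices

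\section{Proof of Lemma \ref{lem:child}}\label{app:child}

Put $s=K+L$, $\rho=\sqrt{L/s}$ and $\omega=(1-\rho)/(1+\rho)$, and use \eqref{eq:proj} with $\delta=\delta_s$. Since $1/\delta^\star(K,L)=1+2\omega$, the hypothesis gives
\begin{equation}\label{eq:gap}
\alpha-\omega(\beta-\alpha)\ge g .
\end{equation}
Write $A=P_S^\perp\Phi$, $u=x_{T\setminus S}$ and $r=r_S=Au+\tilde v$, and scale so that $\|u\|=1$. Then $\|\tilde v\|^2\le gK/(4s)$ and $\|r\|\le2$. Let $c_j=\ip{\phi_j}{r}$ and $W=s\lceil8/g\rceil$. Let $\mu$ be the $W$-th largest $|c_j|$ with $j\notin T$, or $0$ if there are fewer than $W$ such indices. We claim that
\begin{equation}\label{eq:claim}
\ip{Au}{r}-\sqrt K\mu\ge g/4 .
\end{equation}
If there are fewer than $W$ incorrect indices, this follows from $\|Au\|^2\ge\alpha\ge g$ and $\|\tilde v\|\le\sqrt g/2$.

Otherwise, choose $W$ incorrect columns $a_1,\dots,a_W$ of $A$, with signs adjusted so that $\ip{a_i}{r}\ge\mu$. Let $m$ be their mean and $b=\frac1{W-1}\sum\|a_i-m\|^2$. The average of $\|a_i-a_j\|^2$ over $i\ne j$ is $2b$, so $b\le\beta\le2$. The mean $m_l$ of a uniform $l$-subset satisfies
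\[
\E m_l=m,\qquad \E\|m_l-m\|^2=b\,(1/l-1/W).
\]
By \eqref{eq:proj}, $\|m_s\|^2\le\beta/s$. Taking expectations,
\begin{equation}\label{eq:b}
b\le\beta-s\|m\|^2+g/4 .
\end{equation}
Let $q=\sqrt{\omega L}$. By \eqref{eq:proj}, $\|Au-qm_L\|^2\ge\alpha(1+\omega)$, and hence $\|Au-qm\|^2+\omega b\ge\alpha(1+\omega)$. With \eqref{eq:gap} and \eqref{eq:b} this yields
\[
\|Au-qm\|^2-\omega s\|m\|^2\ge3g/4 .
\]
Put $f=Au-\sqrt Km$. Since $\sqrt{\omega s}+q=\sqrt K$ and $\sqrt{\omega s}-q=\omega\sqrt K$, the left side factors as
\[
\ip{f}{Au+\omega\sqrt Km}=(1+\omega)\ip{f}{Au}-\omega\|f\|^2 .
\]
Using $(1+\omega)^2/(4\omega)=s/K$, we obtain
\[
(1+\omega)\ip fr\ge\frac{3g}4+\omega\|f\|^2-(1+\omega)\|f\|\|\tilde v\|\ge\frac{3g}4-\frac sK\|\tilde v\|^2\ge\frac g2 .
\]
As $\omega\le1$ and $\ip mr\ge\mu$, this proves \eqref{eq:claim}.

The set $P=\{j\notin S:|c_j|>\mu\}$ is an initial segment of the ranking, of size at most $W+K$. From \eqref{eq:claim} and $\|u\|_1\le\sqrt K$,
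\[
g/4\le\sum_j|u_j|(|c_j|-\mu)\le\|c_{P\cap T}\| .
\]
Splitting $P$ into at most $10/g$ sets of size at most $s$ gives $\|c_P\|^2\le(10/g)\beta\|r\|^2\le80/g$. Therefore
\[
\sum_{j\in P}c_j^2\,\big(\one_T(j)-1/B\big)\ge0 .
\]
The weights $c_j^2$ are positive and nonincreasing along the ranking. By summation by parts, some initial segment of length $l\ge1$ contains $j\ge l/B$ correct indices. These lie among the first $Bj$ indices and give the required child.

\section{Proof of Lemma \ref{lem:round}}\label{app:round}

We first show that a round starting with $\|v\|<\epsilon\|r_S\|$ halves the residual. Scale so that $\|r_S\|=1$. Then $r_S=\Psi(a^*+u^*)+v$, where $a^*$ is supported in $S$, and $u^*_j=\|\phi_j\|x_j$ on $T\setminus S$ and $u^*_j=0$ elsewhere. By \eqref{eq:psi}, $\|a^*+u^*\|\le2\sqrt\kappa$.

Rounding toward zero gives $a,u\in\mathcal G_K$ with total error of norm at most $\epsilon/\sqrt\kappa$. Thus $p=r_S-\Psi a$ is within $2\epsilon$ of both $\Psi u$ and $\Psi u^*$, and is admissible. The returned $z$ satisfies $\|\Psi(z-u^*)\|\le2\epsilon_0$, so $\|u^*_{\Theta^c}\|\le\|z-u^*\|\le2\sqrt\kappa\epsilon_0$. The examined set $T\cap\Theta$ has residual at most
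\[
\|\Psi u^*_{\Theta^c}\|+\|v\|\le2\kappa\epsilon_0+\epsilon\le1/2 .
\]

Now return to the original scale. Whenever $\|v\|<\epsilon\|r_S\|$, \eqref{eq:proj} gives
\[
\tfrac12\sqrt\alpha\|x_{T\setminus S}\|\le\|r_S\|\le2\sqrt\beta\|x_{T\setminus S}\| .
\]
So $\|r_S\|$ lies in one of the intervals $[\frac12\sqrt\alpha|x_j|,\,2\sqrt{\beta K}|x_j|]$, $j\in T$. Each interval contains at most $3+\log_2(\kappa K)$ terms of a sequence that at least halves at every step. Hence $\|r_S\|\le\|v\|/\epsilon$ is reached within the allotted rounds. Later rounds do not increase the residual.

\section{Proof of Lemma \ref{lem:survive}}\label{app:survive}

Let $w^h$ be $u$ with its $h$ largest entries in magnitude set to zero. We have $\|w^H\|>\epsilon_1$, since otherwise $u-w^H$ would have residual at most $2\epsilon+\sqrt\kappa\epsilon_1\le\epsilon_0$ in Step 1. Consequently,
\[
\prod_{h=0}^{H-1}\Big(1-\frac{\|w^h\|_\infty^2}{\|w^h\|^2}\Big)=\frac{\|w^H\|^2}{\|u\|^2}>\frac{\epsilon_1^2}{4\kappa}=e^{-\Lambda}.
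\]
So some $w=w^h$ with $h<H$ satisfies $\|w\|_\infty^2\le8\Lambda\|w\|^2/K$ and $\|w\|>\epsilon_1$. Set $a=u-w$.

Fix a $K$-set containing the support of $w$, and let $z$ be the restriction of $w$ to a uniform $n$-subset of it. Put $\sigma=n/K\ge1/4$. Then $\E\|z\|^2=\sigma\|w\|^2$. Because the columns have unit norm and $(K-n)/(K-1)\le3/4$,
\[
\E\|\Psi z-\sigma\Psi w\|^2=\frac{\sigma(1-\sigma)}{K-1}\big(K\|w\|^2-\|\Psi w\|^2\big)\le\frac34\sigma\|w\|^2 .
\]
Some outcome therefore satisfies
\begin{equation}\label{eq:good}
\|\Psi z-\sigma\Psi w\|^2\le\tfrac78\|z\|^2-\tfrac1{32}\|w\|^2 .
\end{equation}
In particular $\|z\|^2\ge\|w\|^2/28$, which gives the first condition in \eqref{eq:test}. Moreover, $\|c-\sigma\Psi w\|\le2\epsilon\le\|w\|/100$, and the left side of \eqref{eq:good} is at most $\|w\|^2$. Replacing $\sigma\Psi w$ by $c$ raises that side by at most $0.0201\|w\|^2<\|w\|^2/32$. This gives the second condition.

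\section{Proof of Lemma \ref{lem:count}}\label{app:count}

If $K<2^{10}\kappa$, then $\gamma K<1$ and \eqref{eq:grid} suffices. We may thus assume $\nu:=\kappa/K\le2^{-10}$. Put $\lambda=(\ln R)/(4\nu)$.

\emph{Step 1: a partition of the columns.}
Let $\bar\psi_D$ be the mean of the columns indexed by $D$. If $|D|\ge K$, it is an average of means of $K$-subsets, so $\|\bar\psi_D\|^2\le\nu$ by \eqref{eq:psi}. Start with $U=\{1,\dots,N\}$. While $|U|>KR^{1/2}$, remove from $U$ a cell $D\subset U$ that maximizes
\[
\lambda\|\bar\psi_D\|^2+\ln|D|\qquad\text{subject to }|D|\ge K.
\]
Comparison with $U$ shows that $|D|\ge|U|e^{-\lambda\nu}>KR^{1/4}$. The leftover cell $D_0$ has at most $NR^{-1/2}$ elements. Set $\mu_j=\bar\psi_D$ for $j$ in a removed cell $D$, set $\mu_j=0$ on $D_0$, and let $\xi_j=\psi_j-\mu_j$.

Let $D$ be a removed cell. Deleting $j$ from $D$ changes its mean by $-\xi_j/(|D|-1)$ and lowers $\ln|D|$ by at most $1/(|D|-1)$. Maximality therefore gives $-2\lambda\ip{\bar\psi_D}{\xi_j}\le1$ for all $j\in D$. For $D'\subset D$ with $|D'|\ge K$, a second use of maximality gives
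\begin{align}
\lambda\|\bar\psi_{D'}-\bar\psi_D\|^2
&=\lambda\big(\|\bar\psi_{D'}\|^2-\|\bar\psi_D\|^2\big)-2\lambda\ip{\bar\psi_D}{\bar\psi_{D'}-\bar\psi_D}\nonumber\\
&\le\ln(|D|/|D'|)+1 .\label{eq:cell}
\end{align}

Fix a vector $b$ with $\|b\|\le1$. Let $J$ be uniform in $D$ and $Y=\min\{\ip{\xi_J}{b}_+^2,\nu\}$. For $0<\tau\le\nu$, let $D'$ be the set where $Y\ge\tau$. If $|D'|<K$, its probability is at most $R^{-1/4}\le e^{-\lambda\tau}$. Otherwise it is at most $e^{1-\lambda\tau}$ by \eqref{eq:cell}. Integrating this tail, and using $Y\le\nu$ on $D_0$, we get
\begin{equation}\label{eq:mgf}
\E e^{\lambda Y/2}\le
\begin{cases}1+e&\text{on a removed cell},\\ R^{1/8}&\text{on }D_0.\end{cases}
\end{equation}

\emph{Step 2: a surviving path has large correlations.}
Fix a sequence of nonzero coefficients $t_1,\dots,t_m$ that satisfies the first condition in \eqref{eq:test}. Rescale it together with $c$, so that $\sum t_i^2=1$ and $t_i^2\le1/(\eta K)$. Call $(J_1,\dots,J_m)$ \emph{surviving} if its entries are distinct and $\|\sum t_i\psi_{J_i}-c\|^2\le7/8$.

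For any tuple and any $I\subset\{1,\dots,m\}$, define
\[
\zeta_i=t_i\xi_{J_i},\qquad f=\sum_{i=1}^m t_i\mu_{J_i}-c,\qquad w_I=f+\sum_{i\in I}\zeta_i .
\]
For $i\notin I$, let $X_i=-\operatorname{sgn}(t_i)\ip{\xi_{J_i}}{w_I}/\|w_I\|$, with $X_i=0$ if $w_I=0$. Put
\[
Y_I=\sum_{i\notin I}\min\{(X_i)_+^2,\nu\}.
\]
We claim that every surviving tuple has $Y_I>\eta/192^2$ for some $I$.

Since $\|\mu_j\|\le1/32$, we have $15/16\le\sum\|\zeta_i\|^2\le2$. For a surviving tuple, $\|f+\sum\zeta_i\|^2\le7/8$. For a uniformly random subset $I$, it follows that
\begin{align*}
\E_I\sum_{i\notin I}\ip{\zeta_i}{w_I}&=\frac14\Big(\big\|f+\sum\zeta_i\big\|^2-\|f\|^2-\sum\|\zeta_i\|^2\Big)\le-\frac1{64}-\frac{\|f\|^2}4,\\
\E_I\|w_I\|^2&=\Big\|f+\frac12\sum\zeta_i\Big\|^2+\frac14\sum\|\zeta_i\|^2\le\frac{\|f\|^2}2+\frac{15}{16}.
\end{align*}
The second line gives $\E_I\|w_I\|<1+\|f\|^2$. Hence some $I$ satisfies $-\sum_{i\notin I}\ip{\zeta_i}{w_I}>\|w_I\|/64$. For this $I$ we have $w_I\ne0$ and $\sum_{i\notin I}|t_i|X_i>1/64$.

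Let $F=\{i\notin I:X_i>\sqrt\nu\}$. By \eqref{eq:psi},
\[
\sum_{i\in F}|t_i|X_i\le\Big\|\sum_{i\in F}\zeta_i\Big\|\le\sqrt\kappa\|t_F\|+\sqrt\nu\|t_F\|_1\le2\sqrt{\frac{\kappa|F|}{\eta K}}\le2\sqrt{\frac{Y_I}\eta}.
\]
The other indices contribute at most $\sqrt{Y_I}$ by the Cauchy--Schwarz inequality. Thus $1/64<3\sqrt{Y_I/\eta}$, as claimed.

\emph{Step 3: counting.}
Let $J_1,\dots,J_m$ be independent and uniform in $\{1,\dots,N\}$, and fix $I$. Condition on the cells of all the $J_i$ and on the values of $J_i$ for $i\in I$. This fixes $w_I$, and the remaining indices are independent and uniform in their cells. Applying \eqref{eq:mgf} and then averaging over the cells,
\[
\E e^{\lambda Y_I/2}\le\big(1+e+R^{-1/2}R^{1/8}\big)^m\le5^m .
\]
By Markov's inequality and a union bound over $I$, the tuple is surviving with probability at most
\[
10^m\exp\Big(-\frac{\lambda\eta}{2\cdot192^2}\Big)=10^mR^{-\eta K/(8\cdot192^2\kappa)}\le10^mR^{-\gamma K}.
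\]
There are at most $C^K$ coefficient sequences on the grid and $N^m$ tuples. Each vector $z$ arises from $m!$ pairs of a sequence and a tuple. Since $N^m/m!\le e^KR^m$, the lemma follows.

\section{Proof of Lemma \ref{lem:hash}}\label{app:hash}

Hash a point $a$ to $\lfloor\ip Ga/\epsilon_0+U\rfloor$, where $G$ is standard Gaussian in $\mathbb R^M$ and $U$ is uniform in $[0,1]$. Points at distance $\ell\epsilon_0$ collide with probability $\E(1-\ell|Z|)_+$, where $Z$ is standard normal. This is at least $1-\vartheta\ge4^{-\vartheta}$ for $\ell\le\vartheta$, and at most $(2\pi)^{-1/2}<1/2$ for $\ell\ge1$.

In one trial, concatenate $\lceil\log_2Q\rceil$ independent hashes, sort both lists, and inspect colliding pairs until one within $\epsilon_0$ appears. The expected number of colliding pairs at distance above $\epsilon_0$ is at most $Q$. A trial thus has expected cost $O(MQ\log^2Q)$ on any input. The close pair collides with probability at least $(2Q)^{-2\vartheta}$, so $\lceil2(2Q)^{2\vartheta}\rceil$ trials all fail with probability at most $e^{-2}<1/4$. Aborting at four times the bound on the expected total cost adds at most $1/4$ to the failure probability.

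\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Put $t=s/k$, $\rho=\sqrt{1-1/t}$, $T=\{1,\dots,K\}$ and $x=\one_T$. Let $\phi_i=\one_{\{i\}}/\sqrt t$ for $i\in T$. For every $D\subset T$ with $|D|\ge k$, add $W$ columns
\[
\phi_j=\frac{\lambda\one_D}{\sqrt t\,|D|}+\one_{\{j\}},
\]
each with a new coordinate $j$, and write $D_j=D$. At $S=T\setminus D$ the residual is $\one_D/\sqrt t$. Correct columns have correlation at most $1/t$, and these $W$ columns have correlation $\lambda/t$. Any $\lambda>1$ therefore gives the stated ranking.

By continuity in $\lambda$, it suffices to prove for $\lambda=1$ that
\begin{equation}\label{eq:ex}
(1-\rho)\|z\|^2\le\|\Phi z\|^2\le2\|z\|^2\qquad\text{for }\|z\|_0\le s.
\end{equation}
Indeed, rescaling $\Phi$ then gives $\delta_s\le(1+\rho)/(3-\rho)=\delta^\star(k,s-k)$.

Write $u=z_T$, $w=z_{T^c}$ and $h=\sum_jw_j\one_{D_j}/|D_j|$, so that $\|\Phi z\|^2=\|u+h\|^2/t+\|w\|^2$. Let $I=\operatorname{supp}u$ and $|I|=qk$. We have $\|w\|_1^2\le(t-q)k\|w\|^2$, $\|h\|\le\|w\|_1/\sqrt k$ and $\|h\|_\infty\le\|w\|_1/k$. Hence
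\[
\|h\|^2\le(t-q)\|w\|^2,\qquad\|h_I\|^2\le\min\{q,1\}(t-q)\|w\|^2 .
\]
It follows that $2\ip uh\le(t-q)\|u\|^2+q\|w\|^2$, and so $\|u+h\|^2\le(1+t)\|u\|^2+t\|w\|^2$. This proves the upper bound in \eqref{eq:ex}.

For the lower bound, use $1/t=1-\rho^2$ and minimize over $u$ supported in $I$:
\[
\|\Phi z\|^2-(1-\rho)\|z\|^2\ge\frac1{t\rho}\Big((t-1)\|w\|^2-\big[(1+\rho)\|h_I\|^2-\rho\|h\|^2\big]\Big).
\]
If $t\ge2$, the square bracket is at most $\|h_I\|^2\le(t-1)\|w\|^2$. If $k=K$, then $h$ is constant on $T$ and $q\le1$, so the bracket is at most $((1+\rho)q-\rho)_+(t-q)\|w\|^2$. This coefficient is nondecreasing on $[0,1]$ when $t+\rho/(1+\rho)\ge2$, which holds for $t\ge\varphi$. It equals $t-1$ at $q=1$. The lower bound in \eqref{eq:ex} follows in both cases.

\end{document}
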